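# Unbiasedness of ordered dynamic boosting: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordered dynamic boosting computes the residual of each example with a model trained on the preceding examples. The main theorem of Dorogush et al. [2017] asserts that, for "convenient" families of base learners, the result is an unbiased estimate of the function that boosting would build from the true distribution. As printed, the theorem is false, and so is its application to decision trees. This paper gives a short proof of a corrected statement with the same conclusion: convenience forces every least-squares fit to be a plain average, and the rest is linearity of expectation. Counterexamples show that none of the corrections can be omitted.

## 1 Introduction

Gradient boosting [Friedman, 2001] fits each base learner to residuals computed on data that the current model has already seen. Dorogush et al. [2017] proposed *ordered dynamic boosting* to remove the bias caused by this reuse, and the idea became part of CatBoost [Prokhorenkova et al., 2018]. Their Theorem 1 claims that the method is exactly unbiased. The only argument for it that we know is the original one, which introduces a second sample and two auxiliary loss functionals, and then averages over the symmetric group.

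In this paper, we look for a simpler proof. The printed statement cannot be proved, for two separate reasons (Sec. 2). The model applied to the first example is never trained, and least-squares weights can be correlated with the models that produce the residuals. We therefore repair the start of the algorithm and make two quantifiers in the definition of convenience explicit. The theorem then has a two-step proof that uses none of the constructions listed above (Sec. 3).

The corrected theorem covers fewer families than was originally claimed. In particular, it excludes ordinary regression trees, for which the conclusion fails. We recover trees of fixed structure by applying the same argument to a modified algorithm (Sec. 4).

### 1.1 Background on ordered boosting

Let $\mathcal D=\{(\mathbf X_k,Y_k)\}_{k=1..n}$ consist of independent copies of $(\mathbf X,Y)\in\mathbb R^m\times\mathbb R$, with $\mathbb EY^2<\infty$. Fix step sizes $\alpha_1,\dots,\alpha_I$ and families $H^1,\dots,H^I$ of functions $h$ with $\mathbb Eh(\mathbf X)^2<\infty$. A *target* is any square-integrable variable $Z$ distributed jointly with $\mathbf X$. We write

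$$\Pi_tZ=\operatorname*{argmin}_{h\in H^t}\mathbb E\,(Z-h(\mathbf X))^2,\qquad \operatorname{fit}_t(Z_j:j\in J)=\operatorname*{argmin}_{h\in H^t}\sum_{j\in J}(Z_j-h(\mathbf X_j))^2 .$$

The factor $1/2$ that multiplies $h$ in the original paper is absorbed into $\alpha_t$.

The *oracle function* $\widehat F^I$ is deterministic. It is given by $\widehat F^0=0$ and

$$\widehat F^t=\widehat F^{t-1}+\alpha_t\,\Pi_t\big(Y-\widehat F^{t-1}(\mathbf X)\big).\tag{1}$$

Ordered boosting keeps a model $M_k^t$ trained on the first $k$ examples. It sets $M_k^0=0$ for $0\le k\le n$ and, at step $t$, computes

$$M_k^t=M_k^{t-1}+\alpha_t\operatorname{fit}_t\big(Y_j-M_{j-1}^{t-1}(\mathbf X_j):\ s_t\le j\le k\big),\qquad s_t\le k\le n,\tag{2}$$

where $s_t$ is the first example used at that step. The output is $M_n^I$.

### 1.2 Starting the recursion

We distinguish three ways to complete the definition.

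- **Zero start:** $s_t=1$ and $M_0^t=0$. This is Algorithm 2 of Dorogush et al. [2017].¹
- **Oracle start:** $s_t=1$ and $M_0^t=\widehat F^t$. The original proof tacitly uses this start, since it applies its induction hypothesis to $M_0$.
- **Delayed start:** $s_t=t$, with $n\ge I$. Here $M_k^t$ is defined only for $k\ge t$, and Equation (2) never calls any other model. Unlike the oracle start, this one requires only the data.

¹ We follow the text of that paper and the pseudocode of its later version. The original pseudocode fits $M_k$ on $j\le k-1$. With that range, the first counterexample of Sec. 2 gives $1+2/(n-1)$ for $n\ge3$. Theorem 1 keeps its proof if the oracle start also sets $M_1^t=\widehat F^t$, and the delayed start takes $s_t=2t-1$ and $n\ge2I$.

## 2 Bias of the original algorithm

Two boosting steps are enough to see both problems.

**Proposition 1** *Let $I=2$, $\alpha_1=\alpha_2=1$ and $n\ge3$. Let $H^1$ be the constants, let $H^2\supseteq H^1$ be a linear space, and let $Y=f(\mathbf X)$ with $f\in H^2$, so that $\widehat F^2=f$. Suppose that $s_t=1$ and $M_0^1$ is a constant $c$. Then, whenever the last fit is unique,*

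$$\mathbb E\big(M_n^2\mid\mathcal D\text{ up to order}\big)=f+\frac{f-c}{n}.\tag{3}$$

*With the delayed start, given the first example and the others up to order, the mean is $(1+\gamma_n)f$ plus a constant function, where $\gamma_n>0$ depends only on $n$.*

**The zero start is biased.** Let both families be the constants, which are convenient under any reading of the definition, and let $Y=1$. The output is $1+1/n$, while the oracle function is $1$.

**Trees are biased under all three starts.** Let $Y=X$ be a Bernoulli variable with parameter $1/2$, and let $H^2$ be the stumps with leaves containing $0$ and $1$, respectively. The original paper regards such a family as convenient when both leaves contain observations. Given that both leaves are occupied in the last fit, $M_n^2(1)-M_n^2(0)$ has mean $1+1/n$, or $1+\gamma_n$ with the delayed start. The oracle value is $1$.

The second example locates the gap in the original proof. Its Equation (10) replaces every example by a fresh copy and keeps the models unchanged. This preserves the distribution of each term of the loss, but not their joint distribution, because example $j$ also enters $M_j,M_{j+1},\dots$.

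## 3 Theoretical guarantees

**Definition.** A family $H^t$ is *convenient* if:

1. it is a linear space;
2. almost surely, the fit on every nonempty prefix of $\mathcal D$ is unique;
3. for every target $Z$ and independent copies $(\mathbf X_j,Z_j)$ of $(\mathbf X,Z)$, we have $\mathbb E\operatorname{fit}_t(Z_j:1\le j\le n)=\Pi_tZ$ at every point of $\mathbb R^m$.

These are the three conditions of Dorogush et al. [2017], with "every prefix" and "every target" made explicit. Their algorithm fits every prefix, and their proof applies Condition 3 to targets other than $Y$. Both quantifiers are automatic if convenience is read as a property that the family has under every distribution. For Condition 2, it suffices to consider point masses.

**Theorem 1** *Let $H^1,\dots,H^I$ be convenient. With the oracle start (for any $n$ and $I$), and with the delayed start (for any $n\ge I$),*

$$\mathbb E\,M_n^I(\mathbf x)=\widehat F^I(\mathbf x)\qquad\text{for all }\mathbf x\in\mathbb R^m .$$

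All proofs are in the supplementary materials, beginning with this one. Its first step shows that a nonzero convenient family consists of the multiples of one function $\varphi$ with $\varphi(\mathbf X)=\pm1$ almost surely, such as a fixed binary classifier. Conversely, every such family is convenient. Least squares then has a deterministic denominator, so taking expectations turns Equation (2) into Equation (1).

The same computation bounds the error of the unmodified algorithm.

**Corollary 1** *Fix the distribution, the step sizes and $I\ge2$ convenient families. With the zero start, $\mathbb EM_n^I(\mathbf x)-\widehat F^I(\mathbf x)=O\big((\log n)^{I-2}/n\big)$ for every $\mathbf x$.*

Sec. 2 showed that the start has to be changed. The remaining qualifications are needed as well.

**Proposition 2**

*(a) Theorem 1 fails for both starts if uniqueness is required only for fits on at least three examples. In particular, uniqueness on the whole dataset is not enough.*

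*(b) It fails for both starts if Condition 3 is required only for the targets $Y-g(\mathbf X)$ with $g\in H^1+\dots+H^I$, even at all sample sizes.*

*(c) If $n<I$, there are families, convenient under a whole class of distributions, for which no function of $\mathcal D$ is unbiased for $\widehat F^I$ throughout that class.*

## 4 Ordered boosting of decision trees

For richer families, we can build the averaging into the algorithm. Split $\mathcal D$ into $K\ge I$ blocks $B_1,\dots,B_K$ of $b$ examples each. Let $A_t$ be a learner that takes $b$ examples, is linear in their targets, and returns an element of a finite-dimensional space $H^t$. Assume that its mean output $T_tZ$ on $b$ independent copies of $(\mathbf X,Z)$ exists for every target $Z$. Starting from $M_k^0=0$, put

$$M_k^t=M_k^{t-1}+\frac{\alpha_t}{k-t+1}\sum_{j=t}^kA_t\big(Y_i-M_{j-1}^{t-1}(\mathbf X_i):i\in B_j\big),\qquad t\le k\le K.\tag{4}$$

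**Theorem 2** *We have $\mathbb EM_K^I=G^I$, where $G^0=0$ and $G^t=G^{t-1}+\alpha_tT_t(Y-G^{t-1}(\mathbf X))$.*

Thus the output is unbiased whenever $T_t=\Pi_t$. For least squares, this needs uniqueness and Condition 3 only at the sample size $b$.

Now let $H^t$ be the trees with fixed leaves $R$, where $p_R=\mathbb P(\mathbf X\in R)\ge p>0$.

- **Known leaf probabilities.** Take $b=1$, and let $A_t$ return $Z\,\mathbb 1_R/p_R$ for the leaf $R$ containing the example. Then $T_t=\Pi_t$, so there is no bias.
- **Unknown leaf probabilities.** Let $A_t$ return the leaf means, with zero on empty leaves. Then $T_tZ=(1-(1-p_R)^b)\,\Pi_tZ$ on $R$. Hence $G^I(\mathbf x)$ is a polynomial in the numbers $(1-p_R)^b$, with constant term $\widehat F^I(\mathbf x)$ and coefficients independent of $b$ and $K$. The bias is therefore $O((1-p)^b)$.

## 5 Related work

The algorithm, the oracle function and the notion of convenience are due to Dorogush et al. [2017]. We also keep their induction on $t$ and their observation that $M_{j-1}$ is independent of example $j$. This independence underlies prequential analysis [Dawid, 1984] and progressive validation [Blum et al., 1999]. Taking expectations in a linear recursion is standard in the analysis of stochastic gradient descent for least squares. What we add is the reduction of a convenient fit to an average, which makes that device applicable.

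In the later version of the paper [Prokhorenkova et al., 2018], the general theorem gives way to a result on two stumps. There, independent samples leave an exponentially small bias, while plain reuse of one sample leaves a bias of order $1/n$. Theorem 2 is close in spirit to the first half of that result. That version also discards the first examples of a permutation when scoring splits, because of their variance, which resembles our delayed start.

Proposition 1 rests on the negative dependence between a target and its leave-one-out mean. This effect is known for target statistics [Prokhorenkova et al., 2018, Sec. 3.2] and for stacking [van Loon et al., 2018]. Dereziński et al. [2019] discuss how unusual it is for least squares to be unbiased under random design. Proposition 2(c) uses the degree argument of Halmos [1946].

## 6 Conclusions

The unbiasedness theorem for ordered dynamic boosting fails as printed. Once the start is repaired and convenience is stated in full, it follows from linearity of expectation, because every convenient fit is an average. Ordinary regression trees lack this property and can retain a bias of order $1/n$. Averaging over blocks makes their bias exponentially small in the block size.

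## References

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*, pages 203–208, 1999.

A. P. Dawid. Statistical theory: the prequential approach. *Journal of the Royal Statistical Society, Series A*, 147(2):278–292, 1984.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *arXiv:1907.03411*, 2019.

A. V. Dorogush, A. Gulin, G. Gusev, N. Kazeev, L. Ostroumova Prokhorenkova, and A. Vorobev. Fighting biases with dynamic boosting. Early version of *arXiv:1706.09516*, 2017.

J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232, 2001.

P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17(1):34–43, 1946.

L. Prokhorenkova, G. Gusev, A. Vorobev, A. V. Dorogush, and A. Gulin. CatBoost: unbiased boosting with categorical features. In *NeurIPS*, 2018.

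W. van Loon, M. Fokkema, B. Szabo, and M. de Rooij. Stacked penalized logistic regression for selecting views in multi-view learning. *arXiv:1811.02316*, 2018.

## Supplementary materials

### Proof of Theorem 1

**Step 1: every fit is an average.** Suppose that $H^t\neq\{0\}$; otherwise take $\varphi_t=0$ in Step 2. A function in $H^t$ that vanishes at $\mathbf X_1$ can be added to the fit on the first example without changing its loss. By Condition 2, the map $h\mapsto h(\mathbf X_1)$ is therefore almost surely injective. So $H^t=\mathbb R\varphi_t$, with $U_j:=\varphi_t(\mathbf X_j)^2>0$ almost surely. Scale $\varphi_t$ so that $\mathbb EU_1=1$. Then

$$\operatorname{fit}_t(Z_j:j\in J)=\frac{\sum_{j\in J}\varphi_t(\mathbf X_j)Z_j}{\sum_{j\in J}U_j}\,\varphi_t,\qquad \Pi_tZ=\mathbb E\big(\varphi_t(\mathbf X)Z\big)\,\varphi_t.\tag{5}$$

Apply Condition 3 to $Z_j=\varphi_t(\mathbf X_j)\mathbb 1_{\{U_j\in A\}}$, where $A$ is any Borel set. The $n$ terms of the fit have equal means, so

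$$\mathbb E\big(U_1\mathbb 1_{\{U_1\in A\}}\,\psi(U_1)\big)=\mathbb E\big(U_1\mathbb 1_{\{U_1\in A\}}\big),\qquad\text{where }\ \psi(u)=\mathbb E\,\frac{n}{u+U_2+\dots+U_n}.$$

Hence $\psi(U_1)=1$ almost surely. Since $\psi$ is strictly decreasing, $U_1$ is almost surely constant, and so equals $1$. The denominator in (5) is thus $|J|$.

**Step 2: take expectations.** By (2), (5) and induction, $M_k^t$ is a linear combination of $\varphi_1,\dots,\varphi_t$ whose coefficients are integrable functions of the first $k$ examples. In particular, $\overline M{}_k^t:=\mathbb EM_k^t$ exists, and $M_{j-1}^{t-1}$ is independent of $(\mathbf X_j,Y_j)$. Taking expectations in (2) term by term gives

$$\overline M{}_k^t=\overline M{}_k^{t-1}+\frac{\alpha_t}{k-s_t+1}\sum_{j=s_t}^k\Pi_t\big(Y-\overline M{}_{j-1}^{t-1}(\mathbf X)\big).\tag{6}$$

All models of step $0$ equal $\widehat F^0$. If all models of step $t-1$ have mean $\widehat F^{t-1}$, then the right-hand side of (6) is $\widehat F^t$ by (1). The only model of step $t$ not covered by (6) is $M_0^t$ under the oracle start, and it equals $\widehat F^t$ by definition. The theorem follows by induction. ∎

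### Proof of Corollary 1

Equation (6) also holds for the zero start. The errors $e_k^t=\overline M{}_k^t-\widehat F^t$ lie in the span of $\varphi_1,\dots,\varphi_I$, on which we fix any norm. They satisfy $e_0^t=-\widehat F^t$ and

$$e_k^t=e_k^{t-1}-\frac{\alpha_t}{k}\sum_{j=0}^{k-1}\Pi_t\,e_j^{t-1}(\mathbf X),\qquad k\ge1.$$

Thus $e_k^1=0$ and $e_k^2=O(1/k)$ for $k\ge1$. Since $\sum_{j=1}^k1/j\le1+\log k$, induction gives $e_k^t=O\big((1+\log k)^{t-2}/k\big)$ for all $t\ge2$. ∎

### Proof of Proposition 1

Given $\mathcal D$ up to order, the order is uniformly random. Let $S$ be the sum of all targets, and follow one example, with target $y$. With probability $1/n$ it comes first, and its prediction at the second step is $c$. Otherwise its prediction is the average target of its predecessors, which has mean $(S-y)/(n-1)$. Its mean residual is therefore

$$(1+1/n)\,y-(c+S)/n.$$

The fit is linear in the residuals, ignores their order, and reproduces elements of $H^2$. So its mean is $(1+1/n)f-(c+S)/n$. Adding $M_n^1=S/n$ gives (3).

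With the delayed start, the position $j$ of an example other than the first is uniform on $\{2,\dots,n\}$. At position $j$, its mean prediction is

$$\frac1{j-1}\Big(Y_1+(j-2)\,\frac{S-Y_1-y}{n-2}\Big).$$

Its mean residual is thus $(1+\gamma_n)y$ plus a number common to all these examples, where

$$\gamma_n=\frac1{(n-1)(n-2)}\sum_{j=2}^n\frac{j-2}{j-1}>0.$$

We conclude as before. ∎

### Proof of Proposition 2

All step sizes below equal $1$.

**(a)** Let $\mathbf X$ be uniform on the unit circle, and let $Y$ be its first coordinate. Let $H^1$ be the constants, let $H^2$ be the affine functions on $\mathbb R^2$, and take $n\ge22$. Fits on three or more examples are almost surely unique. Proposition 1 gives a nonzero bias under both starts, so it remains to check integrability and Condition 3 for $H^2$.

Put $v(\mathbf x)=(1,\mathbf x)$, and let $\lambda$ be the least eigenvalue of $\sum_{j\in J}v(\mathbf X_j)v(\mathbf X_j)^\top$. The fit at $\mathbf x$ has the form $\sum_jw_jZ_j$, where the weights depend only on the features and satisfy $\sum_jw_j^2\le|v(\mathbf x)|^2/\lambda$.

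For three points with pairwise distances $d_1,d_2,d_3$, the matrix has trace $6$ and determinant $(d_1d_2d_3/2)^2$. Its least eigenvalue is thus at least $(d_1d_2d_3)^2/36$, which is below $\varepsilon$ with probability $O(\varepsilon^{1/6})$. If $|J|\ge21$, seven disjoint triples give $\mathbb P(\lambda<\varepsilon)=O(\varepsilon^{7/6})$. Hence $\mathbb E(1/\lambda)<\infty$, and the weights are square-integrable.

The mean fit is therefore a bounded linear operator from $L^2$ of the circle to $H^2$, applied to $\mathbb E(Z\mid\mathbf X)$. This operator fixes $H^2$, which is spanned by the Fourier modes $0,\pm1$. It commutes with rotations, so it sends every other mode to zero. Hence it equals $\Pi_2$.

**(b)** Let $Y=X$ take the values $-1,1,2$ with probabilities $\frac15,\frac35,\frac15$. For $U=X^2$ we have $\mathbb E(X\mid U)=U/2$. Let $H^1$ be the constants, let $H^2$ be the multiples of $x$, and take $n\ge3$. All fits are unique, and fits from $H^1$ are unbiased.

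The targets in question have the form $a+a'X$. At any sample size, their fit from $H^2$ has slope $a'+a\sum X_j/\sum U_j$. Conditioning on the $U_j$ shows that its mean is $a'+a/2$, the population slope.

Put $W_j=U_j/\sum_{i=s_2}^nU_i$. Let $\overline U_j$ be the average of $U_1,\dots,U_j$, with $\overline U_0=\mathbb EU$. The same conditioning shows that the slope of $M_n^2$ has mean $1-\frac14\sum_{j=s_2}^n\mathbb E(W_j\overline U_{j-1})$, while the oracle slope is $1-\frac14\mathbb EU$. Since $\sum_{j=s_2}^nW_j=1$, the bias of the slope is

$$-\frac14\sum_{j=s_2}^n\operatorname{Cov}\big(W_j,\overline U_{j-1}\big).$$

For $i<j$, the function $\mathbb E(W_j\mid U_i)$ is constant in $U_i$ if $i<s_2$, and strictly decreasing otherwise. The bias is therefore positive.

**(c)** Let $Y=X\in\{-1,1\}$ have mean $\mu$. Let $H^t$ be the constants for odd $t$ and the multiples of $x$ for even $t$. These families are convenient for every $\mu$. The oracle residuals $\rho_t(x)=x-\widehat F^t(x)$ begin with

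$$\rho_1=x-\mu,\qquad\rho_2=\mu^2x-\mu,\qquad\rho_3=\mu^2\rho_1.$$

By linearity, $\rho_{t+2}=\mu^2\rho_t$ for all $t\ge1$. Hence $\widehat F^I(1)=1-(1-\mu)(-\mu)^{I-1}$, a polynomial of degree $I$ in $\mu$. The mean of any function of $n$ examples is a polynomial in $\mu$ of degree at most $n<I$. ∎

### Proof of Theorem 2

We show by induction on $t$ that $M_k^t$ is integrable with mean $G^t$ for all $k\ge t$. This is clear for $t=0$. For $j\ge t\ge1$, expand $M_{j-1}^{t-1}=\sum_\ell c_\ell g_\ell$ in a fixed basis of $H^1+\dots+H^I$. The coefficients $c_\ell$ are integrable and independent of block $B_j$. By linearity of $A_t$, the $j$-th summand in (4) is integrable, with mean

$$T_tY-\sum_\ell\mathbb E(c_\ell)\,T_t\,g_\ell(\mathbf X)=T_t\big(Y-G^{t-1}(\mathbf X)\big).$$

Averaging over $j$ gives $\mathbb EM_k^t=G^t$. ∎
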